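# Multiagent Path Finding with Few Agents and Long-Range Communication: Tractable on Trees, Hard with One Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $k$ labeled agents has to cross a network without collisions and in as few turns as possible. At every moment the team must be connected by communication links of length at most $d$. Fioravantes, Knop, Křišťan, Melissinos and Opler gave fixed-parameter algorithms for this problem. All of them treat the range $d$ as a parameter, even on trees. We ask whether the range really has to be small.

On trees it does not: we give an exact algorithm with running time $f(k)\cdot n^{O(1)}$ for every range, where $f$ is computable. One additional edge changes the answer. When the range is part of the input, the problem is W[1]-hard parameterized by $k$ on a single cycle with pendant leaves, of maximum degree $3$.

## 1 Introduction

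In Multiagent Path Finding (MAPF), agents move on a graph from their starting vertices to their targets and must not collide. The number of turns used is the *makespan*. Multiagent Path Finding with Communication Constraints (MAPFCC) also requires the agents to stay in contact. If the communication graph is unrelated to the movement graph, the problem is PSPACE-complete [13]. It remains so for radius-based communication in three-dimensional grids with obstacles [1].

Fioravantes et al. [8] studied the model in which two agents communicate when their graph distance is at most $d$. They proved W[1]-hardness for the number of agents $k$ on general graphs. They also gave fixed-parameter (FPT) algorithms for $k+d$ on trees, for $k+d$ plus the maximum degree, and for $d$ plus the treewidth and the makespan. The first two algorithms enumerate the formations that a team can take inside a small ball. A radio, however, may reach much farther than a robot moves in one turn, and then there can be $n^{\Omega(k)}$ formations even on a path. This suggests a question that, as far as we know, has not been considered:

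> *On tree-like networks, is it enough that the agents are few, or must their range be short as well?*

Some related results are known. Suzuki and Okumura [12] proved NP-hardness for large ranges, using unboundedly many agents. For $d\ge n$ the constraint disappears, and we obtain MAPF. This problem is NP-hard on trees [7, 9] and W[1]-hard for $k$ plus the maximum degree on general graphs [7]. For MAPF on trees with parameter $k$, Deligkas et al. [4] gave an FPT algorithm with an additive error polynomial in $k$, and an exact one for trees without vertices of degree $2$.

**Our Contributions.** We show that the answer changes between trees and graphs with one cycle.

We first prove that MAPFCC is W[1]-hard for $k$ on a cycle with at most one leaf attached to each vertex (Theorem 1). Such a graph has maximum degree $3$, and deleting one edge turns it into a caterpillar. The reduction encodes a clique of size $r$ with $O(r)$ agents, whereas that of [8] uses $r(r-1)$ agents and dense graphs. Hence the exponent of the obvious $n^{O(k)}$ algorithm cannot be made sublinear unless the same can be done for Multicolored Clique.

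Our main result is that MAPFCC on trees is FPT for $k$ alone (Theorem 2). This removes $d$ from the tree algorithm of [8]. The case $d\ge n$ also removes the additive error and the degree restriction from the two results of [4]. The algorithm finds a subtree with a bounded number of leaves that contains an optimal schedule. Its dependence on $k$ is very large, so it should be read as a classification result.

The two theorems have a common explanation. On a cycle, a link may break on one side precisely because a link has just formed on the other, so distant events become synchronized. On a tree, distant events can be retimed independently (Lemma 5). This lets us slide each passing maneuver to one of a few predictable places.

## 2 Preliminaries

We use the model of [8]. Let $G$ be a graph on $n$ vertices, let $A$ be an ordered set of $k$ agents, and let $d\ge1$. A *configuration* of a set $N\subseteq A$ assigns distinct vertices $x_a$ to the agents $a\in N$. Two agents are *linked* if their distance is at most $d$. This defines the *link graph* of the configuration. The configuration is *connected* if its link graph is.

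In a *turn*, every agent waits or moves to a neighbor, the result is a configuration, and no two agents swap positions. A *schedule* is a sequence of configurations $X(t)$ joined by turns. Schedules can be reversed. An instance of MAPFCC consists of $G$, $d$, an initial and a target configuration of $A$, and an integer $\ell$. A *solution* is a schedule $X(0),\dots,X(\ell)$ from the initial to the target configuration in which all configurations are connected. The starting and target vertices are the *terminals*.

**Parameterized Complexity.** We refer to [2] for background. A quantity is *bounded* if it is at most a computable function of the parameters under discussion. The numbers $n$, $d$ and $\ell$ are never among these parameters. We use two known facts.

- Multicolored Clique asks for a clique with one vertex from each of $r$ given classes. It is W[1]-hard for $r$ [11].
- Feasibility of an integer linear program is FPT for the number of variables [10].

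## 3 One Cycle Makes the Problem Hard

**Theorem 1.** *MAPFCC is W[1]-hard parameterized by $k$, even if $G$ is a cycle with at most one leaf attached to each vertex. Moreover, an $f(k)n^{o(k)}$-time algorithm for these graphs would solve Multicolored Clique with $r$ classes and $N$ vertices in time $f'(r)N^{o(r)}$.*

In the construction, two streams of agents run around the cycle in opposite directions. Vertices of the clique are encoded by the delays of certain agents. The delays of two opposite agents determine where they meet, and they can pass each other only at a leaf. So the leaves can test the delays. The difficulty is that delays may grow between tests. We prevent this by using the fact that a connected team leaves at most one long arc of the cycle empty.

*Proof.* Let $H$ have vertices $v_1,\dots,v_N$ and classes $S_1,\dots,S_r$. Add a class $S_0=\{v_0\}$, with $v_0$ adjacent to all other vertices. Put
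$$g=2r+2,\qquad E=2(100g)^2,\qquad \operatorname{code}(v_j)=20E\,(j+3Nj^2).$$
The sum of the codes of $v_i$ and $v_j$ determines $i+j$ and $i^2+j^2$, and hence $\{i,j\}$. Such Sidon codes are a standard device in reductions; see for example [6]. Further, put
$$\sigma=\operatorname{code}(v_N),\quad w=20\sigma,\quad M=100gw,\quad D=2^{g+5}M,\quad U=6gD,\quad L=U+D,\quad C=4U.$$
The range is $d=D+2$ and the makespan is $\ell=L+E$.

**The agents.** The cycle is $\mathbb Z_C$, and we name its vertices by integers. Each agent $a$ is a *right-mover* or a *left-mover* and has an integer *base* $b(a)$.

There are $g$ *gates* $c=0,\dots,2r+1$. Let $Z_c=2cD+2^cM$. Let $o_c=2w(c+1)$ for $c\le r$, and $o_c=U+2w(c+1)$ for $c>r$. Gate $c$ consists of right-movers $p_c,p'_c$ and left-movers $q_c,q'_c$ with
$$\begin{aligned}
b(p_c)&=Z_c+D/2-o_c, & b(p'_c)&=b(p_c)-D-w,\\
b(q_c)&=Z_c-D/2+o_c, & b(q'_c)&=b(q_c)+D+3w.
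\end{aligned}$$
The intervals $[b(p'_c),b(p_c)]$ lie within distance less than $D$ of distinct multiples of $2D$ modulo $C$, so they are disjoint. The same holds for the intervals $[b(q_c),b(q'_c)]$.

We add a right-moving *filler* with its base at every multiple of $D/2$ outside the former intervals. We add a left-moving filler at every odd multiple of $D/4$ outside the latter. There are now $k\le100g$ agents, and all bases are multiples of $w$. Consecutive bases of the same direction are at most $D/2$ apart, except for the pairs $p'_c,p_c$ and $q_c,q'_c$.

The agents $p_i,q_i,p'_{r+i},q'_{r+i}$ with $1\le i\le r$ are *variable*, and all others are *plain*. A plain agent starts at $b(a)$ and has target $b(a)\pm L$. A variable agent starts at $b(a)\pm\sigma$ and has target $b(a)\pm(L-\sigma)$. The upper signs apply to right-movers.

The following pairs of opposite agents are *tests*:

- the *edge tests* $(p_i,q_j)$ for $0\le i<j\le r$;
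- the *equality tests* $(p_i,q'_{r+i})$ and $(p'_{r+i},q_i)$ for $1\le i\le r$.

**Claim 1.**

1. *The sum of the two bases of a test differs, modulo $C$, from that of every other pair of opposite agents.*
2. *Opposite agents have different bases modulo $D/2$.*
3. *Let $\theta(c,c')=b(q_{c'})-b(p_c)$. If $c\ne c'$, then $\theta(c,c')$ is more than $M/2$ away, modulo $C$, from the value of $\theta$ at every other ordered pair.*

*Proof of the claim.* Modulo $D/4=2^{g+3}M$, the base of a filler is $0$, and the bases of gate $c$ are within $M/30$ of $2^cM$. This gives (3), since a nonzero number $2^{c'}-2^c$ determines $(c,c')$.

It also gives (2), except for two fillers or two agents of one gate. Opposite fillers differ by $D/4$ modulo $D/2$. Within a gate, a left base minus a right base lies in $[4w,4w(g+1)]$ modulo $D/2$.

A test uses two different gates $c,c'$, so a pair with the same sum must use the same two gates. The eight such pairs have the sums
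$$Z_c+Z_{c'}\pm(o_{c'}-o_c)+e,\qquad e\in\{0,\ 2w,\ -D-w,\ D+3w\}.$$
Two values of $e$ differ by $2w$ or by a number in $[D,3D]$. On the other hand, $2|o_{c'}-o_c|$ lies in $[4w,4gw]\cup[2U,2U+4gw]$. So the eight sums are distinct modulo $C$. ◇

**The leaves.** The *center* of a test $(a,a')$ is $m=(b(a)+b(a'))/2$. Its *zone* is the set of cycle vertices within distance $2\sigma$ of $m$. By Claim 1(1), centers are at least $w/2=10\sigma$ apart, so the zones are disjoint. We attach a leaf:

- to every vertex outside the zones;
- to the center of every equality test;
- to the vertex $m-(\operatorname{code}(u)+\operatorname{code}(v))/2$ in the zone of $(p_i,q_j)$, for every edge $uv$ between $S_i$ and $S_j$.

The resulting graph has $2^{O(r)}N^3$ vertices, and $k=O(r)$. Both statements of the theorem therefore follow once we prove that the two instances are equivalent.

**Delays.** Consider a schedule of length $\ell$ from the initial to the target configuration. An agent in a leaf is given the position of the adjacent cycle vertex, and positions are lifted to $\mathbb Z$ along each walk. Define the *delay* $y(a)$ at time $t$ by
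$$\operatorname{pos}(a)=b(a)\pm(t-y(a)).$$
Delays never decrease. As $C>2\ell$, every agent ends at the integer target given above. So a plain delay goes from $0$ to $E$, and a variable delay goes from $-\sigma$ to $\sigma+E$. In particular, agents of the same direction keep their cyclic order and stay far apart.

A right-mover $a$ and a left-mover $a'$ can have the same position only at
$$\text{time }\ \frac{b(a')-b(a)+y(a)+y(a')}2\quad\text{and position }\ \frac{b(a)+b(a')-y(a)+y(a')}2,\tag{1}$$
both modulo $C/2$. By Claim 1(1), the only pair that can meet in the zone of a test is the test itself. We also have
$$\begin{aligned}
\operatorname{pos}(p_c)-\operatorname{pos}(q_c)&=D+2(t-o_c)-y(p_c)-y(q_c),\\
\operatorname{pos}(q'_c)-\operatorname{pos}(p'_c)&=D+2(o_c+2w-t)+y(p'_c)+y(q'_c).
\end{aligned}\tag{2}$$

**From a solution to a clique.** Call gate $c$ *open* if both quantities in (2) exceed $d$. The interval from $p'_c$ to $p_c$ and the interval from $q_c$ to $q'_c$ are always longer than $d$. When the gate is open, their intersection is also longer than $d$, and it has no agent in its interior. Two such arcs would disconnect the team, so at most one gate is open at a time.

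Fix $1\le i\le r$. At time $o_i-2$, gate $i-1$ is open, because $p'_{i-1}$ and $q'_{i-1}$ have nonnegative delays. For gate $i$ the second quantity in (2) exceeds $d$, so the first does not. Hence
$$y(p_i)+y(q_i)\ge-6\quad\text{at time }o_i-2<D/4.\tag{3}$$
At time $o_{r+i+1}+E+2$, gate $r+i+1$ is open, because $p_{r+i+1}$ and $q_{r+i+1}$ have delays at most $E$. For gate $r+i$ the first quantity exceeds $d$, so the second does not. Hence
$$y(p'_{r+i})+y(q'_{r+i})\le2E+6\quad\text{at time }o_{r+i+1}+E+2>U.\tag{4}$$

The two agents of a test exchange their order on $\mathbb Z$. Since they cannot swap, they have equal positions at some time, and one of them is then in a leaf. By (1), this happens in their zone. It happens during $(D/4,gD)$ for an edge test and during $(2gD,4gD)$ for an equality test. At that moment, the two delays of an equality test are equal. An edge test gives
$$y(p_i)-y(q_j)=\operatorname{code}(u)+\operatorname{code}(v)\quad\text{for an edge $uv$ between $S_i$ and $S_j$.}\tag{5}$$

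By (4), the delays of $p_i$ and $q_i$ at their equality tests sum to at most $2E+6$. Together with (3), this shows that each of the two delays varies by at most $3E$ over the period of the edge tests. It also shows that any value of one plus any value of the other, taken in this period, lies in $[-3E,3E]$.

Let $u_i\in S_i$ be the vertex supplied by (5) for the test $(p_0,q_i)$. Since $0\le y(p_0)\le E$, at every edge test $y(p_i)$ is within $4E$ of $\operatorname{code}(u_i)$ and $y(q_i)$ is within $4E$ of $-\operatorname{code}(u_i)$. For $1\le i<j$, the right side of (5) is therefore within $8E$ of $\operatorname{code}(u_i)+\operatorname{code}(u_j)$. Both are multiples of $20E$, so they are equal, and $u_iu_j$ is an edge.

**From a clique to a solution.** Let $u_1,\dots,u_r$ be a multicolored clique. Prescribe the delay $\operatorname{code}(u_i)$ for $p_i$ and $q'_{r+i}$, the delay $-\operatorname{code}(u_i)$ for $q_i$ and $p'_{r+i}$, and the delay $0$ for plain agents.

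At first we ignore collisions. Each agent waits until it has its prescribed delay, runs to its target, and waits until time $L$. All delays stay in $[-\sigma,\sigma]$, and they have their prescribed values during $[2\sigma,L-2\sigma]$.

An empty arc longer than $D$ must lie between $p'_c$ and $p_c$ and between $q_{c'}$ and $q'_{c'}$, for some $c$ and $c'$. Both intervals have length at most $D+4w$, so $\theta(c,c')$ is within $9w$ of $2t-D$ modulo $C$. By Claim 1(3), two such arcs can exist simultaneously only if both have $c=c'$. But for $c=c'$, equation (2) forces $o_c<t<o_c+2w$, and these time intervals are disjoint. Thus at most one empty arc is longer than $D$ at any time.

By Claim 1(2) and (1), all meetings occur at least $9\sigma$ turns away from the times $0$ and $L$. Bases and prescribed delays are even, so opposite agents meet on a vertex $v$ rather than on an edge. By construction, $v$ has a leaf $v^*$. We replace the moment of the meeting by three configurations, in which the right-mover and the left-mover occupy
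$$(v,\,v+1),\qquad (v^*,\,v),\qquad (v,\,v-1).$$
Simultaneous meetings are handled in parallel, and all other agents wait.

Each pair meets at most once, so this adds at most $2k^2\le E$ turns. Every agent stays within distance $1$ of its position in the original motion, so the range $D+2$ keeps the team connected. ∎

## 4 A Fixed-Parameter Algorithm on Trees

**Theorem 2.** *On trees, MAPFCC is FPT parameterized by the number of agents $k$, with $d$ and $\ell$ part of the input.*

Let $T$ be the input tree. A *frame* is a subtree of $T$ that contains all terminals. Distances in a frame are the same as in $T$.

The proof has three steps. We first solve the problem on trees with few leaves. We then find a frame with few leaves that some solution leaves only a bounded number of times. Finally, we enlarge the frame until it contains a whole solution.

### 4.1 Trees with Few Leaves

Let $K$ be a frame with $m$ leaves. Its *nodes* are the terminals and the vertices whose degree in $K$ is not $2$. Deleting the nodes leaves paths, called *corridors*. A *segment* is a node or a corridor, and there are $O(k+m)$ segments.

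A *cell* is specified by a segment for each agent, an order of the agents on each corridor, and a graph $\Gamma$ on the agents. It consists of the configurations that have these segments and orders and whose link graph contains $\Gamma$. The *cell of $x$* is the one containing $x$ for which $\Gamma$ is the link graph of $x$. The number of cells is bounded in terms of $k+m$.

**Lemma 1.** *Any two configurations $x,y$ of a cell are joined by a schedule of length $\max_a\operatorname{dist}(x_a,y_a)$ that stays in the cell.*

*Proof.* Give each segment an integer coordinate. The cell is then described by bounds on single coordinates and by inequalities $\pm x_a\pm x_b\le c$.

Let every agent walk straight to its destination and wait there. At time $t$ it is at $\operatorname{median}(x_a-t,\,y_a,\,x_a+t)$. As a function of $(x_a,y_a)$, this is monotone and commutes with translation and negation. Hence it preserves all the inequalities. In particular it preserves the orders, so there are no collisions or swaps. ∎

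Suppose the times of an interval are colored with $c$ colors. We can cut the interval into at most $2c$ *pieces*, each of which is a single turn or has ends of equal color. To do so, we repeatedly jump to the last time of the current color and then advance by one turn.

Now color each time of a connected schedule in $K$ by the cell of its configuration, and apply Lemma 1. This *straightens* the schedule: its ends and its length are unchanged, and it consists of boundedly many pieces. Each piece is a single turn or stays in a cell with connected $\Gamma$.

**Lemma 2.** *On trees with $m$ leaves, MAPFCC is FPT parameterized by $k+m$.*

*Proof.* We look for a straightened solution. Guess the number of pieces, which of them are single turns, and the cells at their ends. Introduce integer variables for the durations of the pieces and the coordinates of the agents at their ends.

By Lemma 1, the existence of a solution is expressed by a Boolean combination of boundedly many linear inequalities in boundedly many variables. Guess the truth values of the inequalities and apply [10]. ∎

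Integer programming is used in a similar way for grids in [5].

### 4.2 Few Turns Outside the Frame

We will reroute some of the agents while the others continue to move. The rerouted agents need not be connected on their own, so we use a weaker invariant. For a partition $\mathcal P$ of $N\subseteq A$, a configuration of $N$ is *$\mathcal P$-connected* if each part lies within one component of its link graph.

A vertex $v$ is a *haven* if $T-v$ has three components with at least $k$ vertices each. The name, and the idea of sorting agents at such a vertex, come from Deligkas et al. [3]. Here we must also preserve the links to distant agents.

**Lemma 3.** *Let $v$ be a haven and $r\ge k$. Let $x,y$ be $\mathcal P$-connected configurations of $N$ such that every agent with $x_a\neq y_a$ is within distance $r$ of $v$ in both. Then $x$ and $y$ are joined by a $\mathcal P$-connected schedule of length at most $\varphi(k,r)$, for a computable function $\varphi$.*

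*Proof.* Root $T$ at $v$, and regard $v$ as its own parent. A *contraction* is the following turn. Process the vertices from the top down. If a vertex is free or has just been vacated, move into it the agent from its first occupied child, if there is one.

After a contraction, the parent of every previously occupied vertex is occupied. Taking parents does not increase distances, and every agent ends on or next to the parent of its old position. So a contraction preserves $\mathcal P$-connectivity, for every partition $\mathcal P$.

Among the radii $r(k+2)^j$ with $0\le j\le k$, choose one, $R$, such that no agent has its distance from $v$ in $(R,(k+2)R]$. Call the agents within distance $R$ *near* and the others *far*. Apply $kR$ contractions to $x$, and likewise to $y$. The far agents stay at distance more than $2R$ from $v$. They therefore move independently of the near agents, and identically in both cases.

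A *pile* is a placement of the near agents on a connected set containing $v$. Until the near agents form a pile, each contraction reduces the sum of their distances from $v$. So they form a pile at the end.

We claim that *every* pile, together with the final positions of the far agents, is $\mathcal P$-connected. Consider two agents linked in $x$. If both are near, the pile connects them. If both are far, they remain connected through far agents.

Suppose one is near and the other, $b$, is far. Then $\operatorname{dist}(x_b,v)\le d+R$. By induction, after $j$ contractions the $j$-th ancestor of $x_b$ holds a far agent that is connected to $b$ through far agents. For $j=kR$, this agent is linked to the agent on $v$. This proves the claim.

It remains to join any two piles by boundedly many turns through piles. Shifting agents along a path can remove a leaf other than $v$ from a pile and add a free vertex adjacent to the rest. So we can give the pile any shape in at most $k$ turns.

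Fix breadth-first orders of three components of $T-v$ with at least $k$ vertices. Consider piles that consist of $v$ and an initial part of each order. In one turn we can shift the agents along the path from the last occupied vertex of one component to the first free vertex of another. A removal from a component exactly undoes the last insertion, so the components behave as three stacks.

Start with the third stack empty. Moves between the first two stacks can bring any of their agents to $v$, and from there we push it onto the third. Thus in $O(k^2)$ turns we reach the pile in which the agents were pushed in their given order, with the last one on $v$. This pile does not depend on the one we started from. ∎

**Lemma 4.** *In polynomial time we can compute a frame $K$ with at most $6k$ leaves and the following property. If the instance has a solution, then it has one in which the number of times with an agent outside $K$ is bounded in terms of $k$.*

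*Proof.* **The frame.** Start with the smallest frame $K$. It has at least $k$ vertices and at most $2k$ leaves. Call a component of $T-K$ *large* if it has at least $k$ vertices.

A vertex that is not a haven has at most two large components attached. If it has one, it cannot lie between two other vertices that have one. Such vertices are therefore leaves of the subtree they span, and there are at most $2k$ of them.

For $u\notin K$, let $T_u$ be the subtree of vertices whose path to $K$ passes through $u$. Into each large component attached at a non-haven, extend $K$ by a maximal path of vertices $u$ with $|T_u|\ge k$. The resulting frame has at most $6k$ leaves. Any new large component is attached at an inner vertex of an added path, and that vertex is a haven. So *every large component is now attached at a haven*.

Let $\pi(v)$ be the vertex of $K$ nearest to $v$, and call $\operatorname{dist}(v,K)$ the *height* of $v$.

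**Two operations.** To *pack* a configuration at $u\notin K$, put the agents of $T_u$, in their given order, on the first vertices of a fixed breadth-first order of $T_u$. Packing is not a turn, but it preserves $\mathcal P$-connectivity. Indeed, the packed agents occupy a connected set containing $u$, and $u$ is the vertex of $T_u$ nearest to every vertex outside $T_u$.

To *unpark* a configuration, repeat the following turn until all agents are in $K$. Take an agent of maximum height and a path from it to a free vertex of $K$. Shift all agents along this path, up to its first free vertex.

The shifted agents occupy a connected set. The only vacated vertex has no agent below it, and its neighbor towards $K$ is now occupied. So this turn preserves $\mathcal P$-connectivity. It also decreases the sum of the heights.

For a configuration $x$ and a set $N\subseteq A$, define $x^N$ as follows. Restrict $x$ to $N$, pack every large component, and unpark, with ties broken in a fixed way. All heights are at most $k$ after the packing, so unparking takes at most $k^2$ turns. Consequently $\operatorname{dist}(x^N_a,\pi(x_a))\le2k^2$.

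The *type* of $x$ consists of:

1. its link graph;
2. the segment of each $\pi(x_a)$, and the order, including ties, of these projections on each corridor;
3. the cell of $x^N$, for every $N\subseteq A$.

The number of types is bounded.

**Cutting a solution.** Let $X$ be a solution. The *slack* of an agent $a$ on $[p,q]$ is
$$q-p-\operatorname{dist}\bigl(\pi(X_a(p)),\pi(X_a(q))\bigr)\ge0.$$
Zero slack is inherited by subintervals. Put $F(s)=2k\,\varphi(k,s+k)+6k^2+s+2$.

**Claim 2.** *There are a bounded integer $s\ge k$ and a division of $[0,\ell]$ into boundedly many pieces such that:*

- *at the ends of every piece, each agent has height at most $s$ or more than $F(s)$;*
- *every piece of length at least $2$ has ends of the same type, and each slack on it is $0$ or more than $F(s)$.*

*Proof of the claim.* Start with $s=k$ and the division obtained by coloring the times with their types. Apply the following two rules as long as possible.

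1. If some height at the end of a piece lies in $(s,F(s)]$, replace $s$ by $F(s)$.
2. Suppose that $a$ has slack in $(0,F(s)]$ on a piece of length at least $2$. At most $F(s)$ turns of the piece fail to bring the projection of $a$ closer to its final value. Make each of these turns a piece, and divide the remaining intervals by type. On these intervals $a$ has zero slack.

Let $n_j$ count the pieces of length at least $2$ on which exactly $j$ agents have positive slack. Let $e$ count the pairs of an end of a piece and an agent whose height there exceeds $s$. Each rule decreases $(n_k,\dots,n_1,e)$ lexicographically.

After $i$ applications, the entries of this vector, the number of pieces and $s$ are at most a computable function of $i$ and $k$. The decreasing sequences obeying this bound form a computable, finitely branching tree with no infinite branch. By König's lemma the tree is finite, so its height can be computed from $k$. This bounds the number of applications. ◇

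**The new solution.** At each end $p$ of a piece, obtain $Y(p)$ from $X(p)$ by packing at all vertices of height $s+1$. The configuration $Y(p)$ is connected and has heights at most $s+k$. No projection has changed, and no height has increased. Also $Y(0)=X(0)$ and $Y(\ell)=X(\ell)$.

On a piece of length $1$, an agent of height more than $F(s)$ stays below the same vertex of height $s+1$. In $Y$ these agents wait and the others move as in $X$, which is a valid turn.

Consider a longer piece $[p,q]$, and let $\Gamma$ be the common link graph of $X(p)$ and $X(q)$. The agents with zero slack are *runners*. They move at full speed along paths of $K$, and they keep their walks. Let $N$ be the set of other agents, which we may assume nonempty. Let $\mathcal P$ be the partition into components of $\Gamma[N]$.

Starting from $Y(p)$ restricted to $N$, pack the large components one at a time, realizing each packing by Lemma 3. Then unpark. This reaches $X(p)^N$ in at most $k\varphi(k,s+k)+k^2$ turns. Do the same at $q$.

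The configurations $X(p)^N$ and $X(q)^N$ have the same cell, so Lemma 1 joins them in at most $q-p-F(s)+4k^2$ turns. After adding waiting turns inside $K$, we obtain a $\mathcal P$-connected schedule for $N$ from $Y(p)$ to $Y(q)$, of length exactly $q-p$. It is outside $K$ at no more than $F(s)$ times.

We ignored the runners, so it remains to check that they cause no trouble. Let $c$ be a runner and $t\in[p,q]$.

*Links.* Let $ac$ be an edge of $\Gamma$. Then $a$ and $c$ are also linked in $Y(p)$ and $Y(q)$. Since $T$ is a tree, $X_c(t)$ lies on the path from $Y_a(t)$ to one end of the walk of $c$, say to $X_c(p)$. Then
$$\operatorname{dist}(Y_a(t),X_c(t))=\operatorname{dist}(Y_a(t),X_c(p))-(t-p)\le\operatorname{dist}(Y_a(p),X_c(p))\le d.$$
The other end is symmetric. So all edges of $\Gamma$ at runners persist, and $\mathcal P$-connectivity makes $Y(t)$ connected.

*Collisions.* By part (2) of the type, $c$ runs within one corridor. The projection of an agent $a\in N$ is either behind $c$ at both ends of the piece or ahead of it at both ends, since a tie at both ends would give $a$ zero slack.

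In the first case $\operatorname{dist}(Y_a(p),X_c(q))>q-p$, and so $\operatorname{dist}(Y_a(t),X_c(q))>q-t$. Hence $Y_a(t)$ is neither the current nor the next vertex of $c$. This excludes collisions and swaps. The second case follows by reversing time. ∎

### 4.3 Sliding the Detours

Only boundedly many detours remain, but each could occur anywhere along a corridor. We will move them to places that the algorithm can predict. The next lemma allows different groups of agents to be retimed independently. Its analogue on a cycle is false.

Fix a configuration $x$ in a tree and an integer $\rho$. A map $y$ from the agents to the vertices is *close* if $\operatorname{dist}(x_a,y_a)\le\rho$ for all $a$. Two agents are *coupled* if $\operatorname{dist}(x_a,x_b)$ is within $6\rho$ of $0$ or of $d$. The components of this relation are the *clusters* of $x$.

**Lemma 5.** *Let $y$ be close. Suppose that for every cluster there is a close connected configuration $z$ with $\operatorname{dist}(y_a,y_b)=\operatorname{dist}(z_a,z_b)$ for all coupled $a,b$ of that cluster. Then $y$ is a connected configuration.*

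*Proof.* Two agents with $y_a=y_b$ would be coupled, so $y$ is injective.

Suppose that $y$ is disconnected. View the edges as unit intervals. The closed balls of radius $d/2$ around the agents then miss an interior point of an edge that has agents on both sides. Call the two sets of agents $A_1$ and $A_2$. In $y$, all distances between $A_1$ and $A_2$ exceed $d$.

Let $b_0\in A_2$ be nearest to this edge, and take the configuration $z$ for the cluster of $b_0$. Some $a\in A_1$ and $b\in A_2$ are linked in $z$. Therefore
$$d<\operatorname{dist}(y_a,y_{b_0})\le\operatorname{dist}(y_a,y_b)\le d+4\rho.$$
So $a$ is coupled with both $b_0$ and $b$. But then $a$ and $b$ have the same distance in $y$ as in $z$, a contradiction. ∎

The *cost* of a solution $X$ with respect to a frame $K$ is the number of pairs $(a,t)$ with $X_a(t)\notin K$.

**Lemma 6.** *Given a frame $K$ with $m$ leaves and an integer $W\ge1$, we can compute a frame $K'\supseteq K$ with boundedly many leaves in FPT time, where the parameter is $k+m+W$. If some solution has cost at most $W$ with respect to $K$, then some solution has cost at most $W-1$ with respect to $K'$.*

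*Proof.* Let $X$ have cost between $1$ and $W$. Let $t$ be the last time before an agent first leaves $K$. Let $t+w$ be the next time at which all agents are in $K$, so that $w\le W+1$. Let $B\ge1$ bound the number of pieces of a straightened schedule in $K$. All clusters below are defined with
$$\rho=4wB+3w.$$

Let $Q_0$ be a cluster of $X(t)$ containing an agent that is outside $K$ at time $t+1$. The detours of $Q_0$ during $[t,t+w]$ form rooted trees $S_1,\dots,S_j$ with distinct roots $v_1,\dots,v_j\in K$. These trees have at most $W$ other vertices in total.

Let $T^+$ be obtained from $T$ by attaching a new *virtual* copy of every $S_i$ at every vertex of $K$. Reroute the detours of $Q_0$ through the virtual copies at the $v_i$. The other agents are far from these roots during $[t,t+w]$, so no distance between agents changes.

We now have a *state*, by which we mean a solution $X$ in $T^+$ and a time $t$ such that:

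- all agents are in $K$ up to time $t$ and at time $t+w$;
- $Q_0$ lies within one cluster $Q$ of $X(t)$;
- the agents of $Q$ avoid $T-K$ during $[t,t+w]$;
- virtual vertices are used only during $[t,t+w]$, and only by $Q_0$.

Root $K$ at a node, and let $\delta$ denote depth. Two vertices are *comparable* if one is an ancestor of the other. To *shift* a corridor vertex by $\sigma$ is to move it along its corridor so that its depth changes by $\sigma$. A virtual vertex is shifted together with its root. A shift by $0$ fixes every vertex.

**Claim 3.** *We can compute a set $\Sigma\subseteq V(K)$ of bounded size, depending only on $K$, the terminals, $k$, $d$ and $w$, with the following property. For every state $(X,t)$, either $X_a(t)\in\Sigma$ for all $a\in Q_0$, or there is a state $(Y,t')$ with $t'\le t-w$ such that:*

1. *during $[t',t'+w]$, each $a\in Q_0$ repeats its walk from $[t,t+w]$, shifted by some $\sigma_a\in\{-w,0,w\}$;*
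2. *coupled agents $a,b\in Q_0$ keep their distances, and $\sigma_a=\sigma_b$ if $X_a(t)$ and $X_b(t)$ are comparable, while $\sigma_a=-\sigma_b$ otherwise;*
3. *$X$ and $Y$ make the same visits to $T-K$.*

*Proof of the claim.* Straighten $X$ on $[0,t]$. Let $[p_1,q_1],\dots,[p_h,q_h]$ be the pieces of length at least $4w$, in order, and put $q_0=0$ and $p_{h+1}=t$.

For $0\le i\le h$, *block* $i$ is the interval $[q_i,p_{i+1}]$, which has length at most $4wB$. Closeness and clusters in block $i$ refer to $x^i=X(p_{i+1})$. A position taken within $2w$ turns of the block remains close after a shift by at most $w$.

*Labels.* In block $i$, give agent $a$ the two labels
$$\lambda^\pm_{i,a}=p_{i+1}\pm\delta(x^i_a).$$
Add one more label, $0$. Let $\Lambda$ consist of $\pm d$ and the numbers $\pm\delta(z)$ for the nodes $z$. Two labels are *related* if their difference is within $6\rho$ of a sum of at most three elements of $\Lambda$, where repetitions and the empty sum are allowed. Consider the equivalence classes generated by this relation. We need three facts.

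(a) The labels of block $0$ are related to $0$, because the starting vertices are nodes.

(b) If $x^i_a$ is within distance $3\rho$ of a node, then $\lambda^+_{i,a}$ and $\lambda^-_{i,a}$ are related.

(c) Let $a,b$ be coupled in block $i$. If their positions are comparable, their distance is $|\delta(x^i_a)-\delta(x^i_b)|$, so $\lambda^\pm_{i,a}$ is related to $\lambda^\pm_{i,b}$. Otherwise their distance is $\delta(x^i_a)+\delta(x^i_b)-2\delta(z)$ for a node $z$, so $\lambda^\pm_{i,a}$ is related to $\lambda^\mp_{i,b}$.

The number of labels is bounded. So if both labels of $a$ in block $h$ lie in the class of $0$, then $2\delta(X_a(t))$ is within a bounded distance of a sum of boundedly many elements of $\Lambda$. Let $\Sigma$ be the set of vertices of $K$ with such a depth. Each depth occurs at most $m$ times, so $\Sigma$ has bounded size.

We may now assume that some agent of $Q_0$ has a label of block $h$ in a class $\Phi$ that does not contain $0$. Then $h\ge1$ by (a). By (c), every agent of $Q$ has a label of block $h$ in $\Phi$.

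*Retiming the blocks.* For block $i$ and agent $a$, let $\alpha^\pm=w$ if $\lambda^\pm_{i,a}\in\Phi$, and let $\alpha^\pm=0$ otherwise. There is one exception: in block $h$, the agents outside $Q$ get $\alpha^\pm=0$. Put
$$\tau=\alpha^++\alpha^-,\qquad \sigma=\alpha^--\alpha^+.$$
The agent performs its part of the block $\tau$ turns earlier and shifted by $\sigma$:
$$Y_a(s)=X_a(s+\tau)\text{ shifted by }\sigma,\qquad q_i-2w\le s\le p_{i+1}.\tag{6}$$
In block $0$ we use only $s\ge0$, and nothing changes, by (a).

In block $h$ we continue (6) until time $t+w-\tau$. The agents of $Q$ then undo their shifts simultaneously, one edge per turn, and wait until time $t+w$. This is possible because $|\sigma|\le\tau$. From time $t+w$ on, we set $Y=X$.

By (b), an agent with $\sigma\ne0$ is deep inside a corridor, so its shift is defined. By (c), $\tau$ is constant on each cluster. Also by (c), coupled agents have equal shifts if their positions are comparable, and opposite shifts otherwise. In the first case their distance depends on the difference of their depths, and in the second on the sum. So the shifts preserve the distances between coupled agents, and this remains true while they are being undone.

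Lemma 5, applied in $T^+$, now shows that all the configurations defined so far are connected. There are no swaps either. Two adjacent agents are coupled, so they have the same $\tau$, and if they are shifted, they are translated together along one corridor.

*Filling the gaps.* It remains to join $Y(p_i)$ to $Y(q_i-2w)$ for $1\le i\le h$.

Both configurations lie in the cell of the piece $[p_i,q_i]$. Indeed, shifts do not change segments. A coupled pair has the order and the distance that it has in some configuration of the piece. An uncoupled pair has the same order, and the same link status, in all close configurations with these segments.

By Lemma 1, it suffices to check that each agent $a$ has enough time. Since it stays on one segment, this means that for both signs
$$p_i\pm\delta(Y_a(p_i))\ \le\ q_i-2w\pm\delta(Y_a(q_i-2w)).$$
Fix a sign and let $f(s)=s\pm\delta(X_a(s))$, which is nondecreasing. Let $\lambda,\alpha,\tau$ be the values for $a$ and this sign in block $i-1$, and let $\lambda',\alpha',\tau'$ be those in block $i$. By (6), the inequality reads
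$$f(p_i+\tau)-2\alpha\ \le\ f(q_i-2w+\tau')-2\alpha'.$$

Since $q_i-p_i\ge4w$, we have $p_i+\tau\le q_i-2w+\tau'$. This settles the case $\alpha'\le\alpha$. Otherwise $\lambda'\in\Phi$ and $\lambda\notin\Phi$. The two labels are then unrelated, so $\lambda'-\lambda>6\rho$. The two values of $f$ are within $2\rho$ of $\lambda$ and $\lambda'$, respectively. They therefore differ by more than $2\rho\ge2\alpha'$, as required.

Finally, put $t'=t-\tau$, where $\tau\ge w$ is the value for $Q$ in block $h$. Coupled agents of $Q$ remain coupled at time $t'$. Since $t'+w\le t$, no agent outside $Q_0$ leaves $K$ during $[t',t'+w]$. So $(Y,t')$ is a state, and (1)–(3) hold by construction. ◇

**Returning to the real tree.** Apply Claim 3 repeatedly. The time decreases in each round, so we reach a final state in which $Q_0$ begins its detours in $\Sigma$.

The couplings that connect $Q_0$ persist, and shifts do not change comparability. Hence there is a fixed sign vector $\varepsilon$ such that each round shifts $Q_0$ by $0$ or $\pm w\varepsilon$. In every state, the root $v_i$ has thus been shifted by $\nu w\varepsilon_i$, where $\varepsilon_i$ is the sign of the agents that use it. The integer $\nu$ is common to all roots. It starts at $0$, changes by at most $1$ per round, and ends at some $\nu^*$. Distinct roots remain distinct, because nearby roots belong to coupled agents and move together.

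Call $\nu$ *good* if every $S_i$ embeds in $T$ with its root at the shifted $v_i$ and its other vertices outside $K$. The value $0$ is good. Let $\nu^\circ$ be the good value between $0$ and $\nu^*$ that is nearest to $\nu^*$. Some state of the sequence has $\nu=\nu^\circ$.

In that state, replace the virtual copies by *any* such embeddings. During the detours, the agents of $Q$ use no other vertices of $T-K$, and the remaining agents are far from the roots. So all distances between agents are preserved, and we obtain a solution in $T$. Its cost is at most $W-1$ with respect to every frame that contains $K$ and the chosen embeddings.

**Computing $K'$.** There are boundedly many choices for $w$, the trees $S_i$, the final roots, and the directions in which the roots move back. Here we use that the final roots lie in $K$ within distance $w$ of $\Sigma$.

For each choice, start at the final roots and move them back simultaneously, in steps of $w$. Stop as soon as all the $S_i$ embed, and add one embedding of each to $K$. Discard the choice if a root would have to move from a node or leave its corridor. Embeddings of a rooted tree of bounded size are found by dynamic programming.

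Each choice adds at most $W$ vertices, and the correct choice stops at $\nu^\circ$. The union is the required frame $K'$. ∎

*Proof of Theorem 2.* Compute the frame of Lemma 4. If the instance is solvable, some solution has cost at most a computable number $W=W(k)$ with respect to it. Apply Lemma 6 with $W,W-1,\dots,1$. The final frame has a number of leaves bounded in terms of $k$, and it contains a solution if and only if $T$ does. Decide this by Lemma 2. ∎

Taking $d=n$ gives classical MAPF. Trying all $k!$ assignments of targets handles the anonymous variant of [8], in which any agent may take any target.

**Corollary 1.** *On trees, both MAPF and anonymous MAPFCC with arbitrary range are FPT parameterized by $k$.*

## 5 Conclusion

For few agents, the communication range need not be a parameter on trees. It must be one on unicyclic graphs of maximum degree $3$, unless FPT $=$ W[1]. On these graphs the parameter $k+d$ suffices by [8], so the hardness in Theorem 1 depends on the long range.

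Our bound on the running time passes through König's lemma, and it would be useful to know whether $2^{k^{O(1)}}n^{O(1)}$ is possible on trees. The reduction relies on a long cycle and on labeled agents. This leaves open the complexity for the parameter $k$ on graphs whose cycles have bounded length, and for anonymous agents on unicyclic graphs.

## References

[1] I. Calviac, O. Sankur, F. Schwarzentruber. Improved complexity results and an efficient solution for connected multi-agent path finding. *AAMAS*, 2023.

[2] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, S. Saurabh. *Parameterized Algorithms*. Springer, 2015.

[3] A. Deligkas, E. Eiben, R. Ganian, I. Kanj, M. S. Ramanujan. Parameterized algorithms for coordinated motion planning: minimizing energy. *ICALP*, 2024. arXiv:2404.15950.

[4] A. Deligkas, E. Eiben, R. Ganian, I. Kanj, M. S. Ramanujan. Parameterized algorithms for multiagent pathfinding on trees. *AAMAS*, 584–592, 2025.

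[5] E. Eiben, R. Ganian, I. Kanj. The parameterized complexity of coordinated motion planning. *SoCG*, 28:1–28:16, 2023.

[6] M. R. Fellows, F. V. Fomin, D. Lokshtanov, F. Rosamond, S. Saurabh, S. Szeider, C. Thomassen. On the complexity of some colorful problems parameterized by treewidth. *Information and Computation* 209, 143–153, 2011.

[7] F. Fioravantes, D. Knop, J. M. Křišťan, N. Melissinos, M. Opler. Exact algorithms and lowerbounds for multiagent path finding: power of treelike topology. *AAAI*, 17380–17388, 2024.

[8] F. Fioravantes, D. Knop, J. M. Křišťan, N. Melissinos, M. Opler. Exact algorithms for multiagent path finding with communication constraints on tree-like structures. *Journal of Artificial Intelligence Research* 85, Article 36, 2026. arXiv:2412.08556.

[9] T. Geft. Hardness of multi-agent path finding on trees: a unified approach. arXiv:2606.06686, 2026.

[10] H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Mathematics of Operations Research* 8, 538–548, 1983.

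[11] K. Pietrzak. On the parameterized complexity of the fixed alphabet shortest common supersequence and longest common subsequence problems. *Journal of Computer and System Sciences* 67, 757–771, 2003.

[12] T. Suzuki, K. Okumura. Even loose proximity constraints make makespan-optimal unlabeled multi-agent pathfinding hard. arXiv:2611.21277, 2026.

[13] D. Tateo, J. Banfi, A. Riva, F. Amigoni, A. Bonarini. Multiagent connected path planning: PSPACE-completeness and how to deal with it. *AAAI*, 2018.
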